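# Recurrent neural networks cannot always inherit the echo state property of their targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a dynamical system with the echo state property (ESP) can be approximated by recurrent neural networks (RNNs) that have the same state dimension and also have ESP. We show that it cannot in general. For every $D\ge3$ we construct a smooth system with ESP and an error level such that no $D$-state RNN reaching this level has ESP, whatever its width. This holds for one hidden layer with any locally Lipschitz activation, including ReLU, and for any depth with analytic activations. Moreover, no continuous system within this error forgets its initial state faster than $1/n$ in $n$ steps. Exponentially stable systems are therefore not dense among systems with ESP. One additional state removes the obstruction for our example, and there is no obstruction when $D=1$.

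## 1. Introduction

A reservoir system drives a state-space model with an input sequence and reads its output from the state. For left-infinite inputs one requires each input sequence to determine exactly one state sequence. This is the echo state property (Jaeger, 2001).

Known constructions of an RNN that approximates a target with ESP are of two types.

- *Internal approximation* replaces the state map of the target by a feedforward network that is uniformly close to it (Matthews, 1993; Grigoryeva and Ortega, 2018). The state dimension is unchanged, but ESP is not guaranteed.
- *Finite-memory constructions* use a nilpotent architecture (Gonon and Ortega, 2021) or a cascade of copies of the network (Yasumoto and Tanaka, 2024). ESP is guaranteed, but the state dimension grows.

Yasumoto and Tanaka (2024, Section 7.5) examined the gap between the two. They proved that maps without ESP are dense in the uniform norm, and they left open how likely an approximating RNN is to lack ESP. Their result still allows a well-chosen approximant to have ESP, as happens for smooth strict contractions. The underlying question is whether such a choice always exists.

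We answer this question negatively, with a target in the class of Yasumoto and Tanaka. Every sufficiently accurate RNN with the same state dimension lacks ESP. Here the state dimension is the dimension of the vector that is fed back. The number of hidden nodes and the weights are unrestricted.

Section 2 fixes the setting. Section 3 proves the negative result, and Section 4 gives two positive results. Section 5 discusses consequences and earlier work, and Section 6 lists what remains open. The appendices contain the detailed proofs.

Our contributions are the following.

- We construct, for each $D\ge3$, a smooth target with ESP that cannot be approximated by $D$-state RNNs with ESP, either as a state map or as a filter (Theorem 4(ii) and Corollary 5).
- We show that a whole uniform neighborhood of this target contains no exponentially stable system, and no contraction for any compatible metric (Theorem 4(i) and Remark 14).
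- We show that $D+1$ states suffice for this target, and that one state suffices for every target with $D=1$ (Section 4).

## 2. Preliminaries

### 2.1. Notations

All norms are Euclidean. Let $\bar{\mathcal B}_S\subset\mathbb R^D$ and $\bar{\mathcal B}_I\subset\mathbb R^E$ be the closed balls of radii $S$ and $I$ about the origin. A continuous state map $f:\mathbb R^D\times\mathbb R^E\to\mathbb R^D$ defines the system
$$x(t)=f(x(t-1),u(t)),\qquad u(t)\in\bar{\mathcal B}_I .$$
For a word $w=(u_1,\dots,u_n)$ of inputs, put $|w|=n$ and $f_w=f(\cdot,u_n)\circ\dots\circ f(\cdot,u_1)$. The empty word gives the identity. "Smooth" means $C^\infty$.

### 2.2. Target dynamical systems

A nonempty closed set $\mathcal K$ is *invariant* if $f(\mathcal K\times\bar{\mathcal B}_I)\subset\mathcal K$. The map $f$ has *ESP on $\mathcal K$* if every left-infinite input sequence has exactly one state sequence in $\mathcal K$. For compact invariant $\mathcal K$, define the nonincreasing sequence
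$$\Delta_n(f,\mathcal K)=\sup_{|w|=n}\operatorname{diam}f_w(\mathcal K).$$

On such a set, ESP is equivalent to $\Delta_n\to0$ (Jaeger, 2001). Indeed, state sequences exist by compactness, and $\Delta_n\to0$ makes them unique. If $\Delta_n\not\to0$, a diagonal argument applied to pairs of trajectories ending at time $0$ produces two distinct state sequences for one input. We say that ESP is *exponential* if $\Delta_n=O(q^n)$ for some $q<1$.

**Definition 1 (admissible target).** A smooth state map $g$ is an *admissible target* if it maps $\bar{\mathcal B}_S\times\bar{\mathcal B}_I$ into the interior of $\bar{\mathcal B}_S$ and has ESP on $\bar{\mathcal B}_S$.

On this compact domain a smooth map is Lipschitz. It also has a smooth compactly supported extension, so its components lie in a Barron class. Hence every admissible target belongs to the class $\mathcal G_{\mathrm c}$ of Yasumoto and Tanaka (2024) for suitable constants.

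### 2.3. Approximating reservoir systems

**Definition 2 (network maps).** A state map is *shallow* if it has the form
$$f(x,u)=A\,\sigma(Bx+Cu+d)+e,$$
with any finite width and with a locally Lipschitz function $\sigma:\mathbb R\to\mathbb R$ applied componentwise. It is *analytic* if it is real analytic on the whole space.

Shallow maps include the ReLU and Lipschitz sigmoid reservoirs of Yasumoto and Tanaka (2024). Analytic maps include polynomial maps, networks of any depth with tanh, logistic or softplus activations, and the usual LSTM and GRU cells.

If a reservoir map $r$ has ESP, let $U_r$ send each left-infinite input to its state sequence. For a linear readout $W$, put $U_r^W=WU_r$. The norm of such a filter is the supremum of its output norm over all inputs and times.

## 3. Failure of ESP-preserving approximation: Three or more states

### 3.1. Overview

Section 3.2 defines the approximation property, and Section 3.3 states that it fails. Section 3.4 constructs the target and derives the main theorem from lemmas proved in Appendix A.

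### 3.2. Definition

**Definition 3 (ESP-preserving approximation).** A target $g$ admits *ESP-preserving approximation with $m$ states* by a family of reservoir maps if the following holds for every $\varepsilon>0$. There are a map $r$ in the family, of state dimension at most $m$ and with ESP on some closed invariant set, and a linear readout $W$, such that $\|U_g-U_r^W\|\le\varepsilon$.

### 3.3. Result

**Theorem 4 (main theorem).** Let $D\ge3$ and $E=5D-5$. There exist $S,I,\varepsilon_0>0$ and an admissible target $g$ with the following property. Let $f$ be any continuous state map with a compact invariant set $\mathcal K\subset\mathbb R^D$ such that
$$\|f(x,u)-g(x,u)\|\le\varepsilon_0\qquad(x\in\mathcal K,\ u\in\bar{\mathcal B}_I).\tag{1}$$

(i) For all $n\ge1$, one has $\Delta_n(f,\mathcal K)\ge 1/(5n)$.

(ii) If $f$ is shallow or analytic, then $f$ does not have ESP on $\mathcal K$.

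For small $\varepsilon_0$, the ball $\bar{\mathcal B}_S$ is invariant for every $f$ that is $\varepsilon_0$-close to $g$ on $\bar{\mathcal B}_S\times\bar{\mathcal B}_I$. The theorem therefore covers all sufficiently accurate internal approximations. Since $\mathcal K$ is arbitrary, it also covers approximation of the filter alone.

**Corollary 5.** The target of Theorem 4 does not admit ESP-preserving approximation with $D$ states by shallow maps or by analytic maps. Nor does it admit such approximation by arbitrary continuous maps if ESP is required to be exponential.

### 3.4. Outline of proof

#### 3.4.1. Overview

Three horizontal and three vertical circles on a torus form a grid with 18 edges. The same edges also form three closed staircases, each twice as long as a circle. The target can map a fixed circle onto any of the six grid circles, and it can wrap any staircase twice around the fixed circle. Six circles are thus turned into six circles with no loss of length.

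Each round adds an irrational rotation. Every arc therefore eventually contains a grid vertex in its interior, and it is then shortened. This gives ESP.

For a nearby system, suitable inputs restore all the crossings, so the same cutting and reconnecting remains possible. After $n$ steps one obtains a large loop made of only $O(n)$ pieces, each of diameter at most $\Delta_n$. This gives (i). A shallow or analytic system has unavoidable extra dependence on its input, which lets us discard a short arc in every round. This gives (ii).

#### 3.4.2. A family of circle maps

Let $\mathbb T=\mathbb R/3\mathbb Z$ with its arc-length metric, and let $\omega(s)=\exp(2\pi\mathrm is/3)$. The *angle* of $\zeta\in\mathbb C\setminus\{0\}$ is the $s\in\mathbb T$ with $\zeta=|\zeta|\omega(s)$, so a full turn has angle $3$.

Fix an irrational $\alpha$ and a smooth $3$-periodic function $\psi:\mathbb R\to\mathbb R$ with
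$$\psi(s)=s\ \text{ on }[0,1],\qquad|\psi'|<1\ \text{ on }(1,3).$$
To obtain $\psi$, let $1-\psi'$ vanish on $[0,1]$, take values in $(0,2)$ on $(1,3)$, and have integral $3$ over a period. Let $\mathcal R$ be the compact family of maps
$$\mathbb T\to\mathbb T,\qquad s\mapsto\alpha+k+\lambda\psi(s-l),\qquad k,l\in\mathbb Z,\ \lambda\in[0,1].$$

**Lemma 6.** Let $\delta_n$ be the largest diameter of the image of a composition of $n$ maps in $\mathcal R$. Then $\delta_n\to0$.

#### 3.4.3. Walls and phases

The indices $a,b,j$ range over $\{0,1,2\}$, and subscripts are read modulo $3$.

Let $\Pi$ normalize a vector of $\mathbb C^2$ to the unit sphere and then project it stereographically to $\mathbb R^3$ from the point $(0,\omega(1/2))$. Define six embedded discs by
$$H_a(\zeta)=\Pi(\zeta,2\omega(a)),\qquad V_b(\zeta)=\Pi(2\omega(b),\zeta),\qquad|\zeta|\le4.$$
The map $(s_1,s_2,\rho)\mapsto\Pi(\rho\,\omega(s_1),2\omega(s_2))$ gives *torus coordinates* in $\mathbb T^2\times(0,\infty)$ on an open subset of $\mathbb R^3$. In these coordinates,
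$$H_a(\rho\,\omega(s))=(s,a,\rho),\qquad V_b(\rho\,\omega(s))=(b,s,4/\rho).$$
Discs of the same kind are disjoint, and the discs $H_a$ and $V_b$ meet exactly in $\{(b,a,\rho):1\le\rho\le4\}$.

The *walls* $\mathcal H_a,\mathcal V_b\subset\mathbb R^D$ are the products of these discs with $[-2,2]^{D-3}$. Let $\mathcal Y_3$ be their union. The *vertex* $(b,a)$ is the point with torus coordinates $(b,a,2)$ and remaining coordinates zero.

Fix a smooth $\mu:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1/2,\infty)$. On each wall define the real-valued *phase* $\phi_j$ by
$$\begin{aligned}
\phi_j\bigl(H_a(\rho\,\omega(s)),z\bigr)&=\alpha+2a+\mu(\rho)\,\psi(s-a-j),\\
\phi_j\bigl(V_b(\rho\,\omega(s)),z\bigr)&=\alpha+2(b-j)-1+\mu(\rho)\,\psi(s-b+j+1).
\end{aligned}\tag{2}$$
*Staircase $j$* is the closed edge path
$$(j,0)\to(j{+}1,0)\to(j{+}1,1)\to(j{+}2,1)\to(j{+}2,2)\to(j{+}3,2)\to(j{+}3,3).$$
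The three staircases partition the 18 edges of the grid. Along each edge of staircase $j$, the argument of $\psi$ in (2) runs through $[0,1]$ modulo $3$, so $\phi_j$ increases by $1$.

Identify $\mathbb R^D$ with $\mathbb C\times\mathbb R^{D-2}$. For $k=0,1,2$, put
$$\mathcal Y_k=o_k+\{(\zeta,z):|\zeta|\le4,\ z\in[-2,2]^{D-2}\},$$
with the points $o_k$ chosen so that $\mathcal Y_0,\dots,\mathcal Y_3$ are pairwise disjoint. For $k=1,2$, let $\mathcal T_k\subset\mathcal Y_k$ be the part where $|\zeta|\ge1/2$. Let $\mathcal P_\pm\subset\mathcal T_1$ be the parts where $\pm\zeta$ is real and positive.

**Lemma 7.** There are smooth compactly supported functions $Z_1,Z_2,Z_{3,j}:\mathbb R^D\to\{|\zeta|\le1\}$ such that
$$Z_k\bigl(o_k+(\rho\,\omega(s),z)\bigr)=\mu(\rho)\,\omega(s)\ \text{ on }\mathcal Y_k\ \ (k=1,2),\qquad Z_{3,j}=\omega(\phi_j)\ \text{ on }\mathcal Y_3,$$
and each of them vanishes on the other three sets $\mathcal Y_l$.

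#### 3.4.4. Construction of the target

Choose smooth compactly supported cutoff functions with values in $[0,1]$ as follows.

- $\chi$ on $\mathbb C$ equals $1$ for $|\zeta|\le1/8$ and $0$ for $|\zeta|\ge1/4$.
- $\chi_j$ on $\mathbb R^D$ equals $1$ near the vertex $(j,0)$. It vanishes near $\mathcal H_1\cup\mathcal V_{j+2}$ and on $\mathcal Y_0\cup\mathcal Y_1\cup\mathcal Y_2$.
- $\chi_+$ and $\chi_-$ on $\mathbb R^D$ have disjoint supports and vanish on $\mathcal Y_0\cup\mathcal Y_2\cup\mathcal Y_3$, and $\chi_\pm=1$ on $\mathcal P_\pm$.

We use a parameter $h=(h^{(0)},h^{(1)},h^{(2)})\in([-1,1]^{D-2})^3$, whose scalar entries are $h_1,h_2,\dots$. We also use $v=(v^+,v^-,v^0)\in\mathbb R^D\times\mathbb R^D\times\mathbb R$. Put
$$(\eta_1,\eta')(\zeta,h)=\sum_b\chi(\zeta-\omega(b))\,h^{(b)}\in[-1,1]\times[-1,1]^{D-3}.$$
The following *modes* are maps of $x\in\mathbb R^D$ with an amplitude $\lambda\in[0,1]$.

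| Mode | Value at $x$ | Source → destination |
|---|---|---|
| reset | $o_1+(2\lambda(h_1+\mathrm ih_2),0)$ | constant |
| copy | $o_2+(2\lambda Z_1(x),0)$ | $\mathcal Y_1\to\mathcal Y_2$ |
| weave $H_a$ | $\bigl(H_a((2+\eta_1(\zeta,h))\zeta),\ \eta'(\zeta,h)\bigr)$ with $\zeta=\lambda Z_2(x)$ | $\mathcal Y_2\to\mathcal Y_3$ |
| weave $V_b$ | $(V_b(2\lambda Z_2(x)),0)$ | $\mathcal Y_2\to\mathcal Y_3$ |
| split $j$ | $o_1+\bigl(\lambda(2+\chi_j(x)h_1)Z_{3,j}(x),\ \chi_j(x)(h_2,\dots,h_{D-1})\bigr)$ | $\mathcal Y_3\to\mathcal Y_1$ |
| probe | $o_0+\lambda(\chi_+(x)v^++\chi_-(x)v^-)$ with $\lVert v\rVert\le1$ | $\mathcal Y_1\to\mathcal Y_0$ |

Each nonconstant mode maps all of $\mathbb R^D$ into its destination, and it is constant on every $\mathcal Y_k$ other than its source. Every mode is constant when $\lambda=0$ and $h=0$.

**Definition 8 (the target).** Write the input as $u=(v,\hat h)\in\mathbb R^{2D+1}\times\mathbb R^{3(D-2)}$, and set $h=\sin\hat h$ componentwise. Number the eleven modes other than the probe by $m=1,\dots,11$.

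- For $\|v\|\le1/2$, the map $g(\cdot,u)$ is the probe with $\lambda=1$.
- On the *shell* $m+1/2\le\|v\|\le m+1$, it is mode $m$ with $\lambda=1$. Mode 11 is also used for $\|v\|>12$.
- As $\|v\|$ crosses a gap between two such regions, first scale $h$ down to $0$ and then lower $\lambda$ to $0$. Move the resulting constant along a segment to the constant belonging to the next mode. Then raise $\lambda$ to $1$ and restore $h$.

Each of these changes is governed by a smooth function of $\|v\|$ that is constant near both ends of its interval. The amplitude of the probe reaches $0$ by $\|v\|=1$. Take $S=1+\sup\|g\|$, and take $I$ so large that $\bar{\mathcal B}_I$ contains $\{\|v\|\le12\}\times[-\pi/2,\pi/2]^{3(D-2)}$.

The map $g$ is smooth, bounded, and Lipschitz in $x$ uniformly in $u$. Modes occur in it only with **$\lambda=1$ or $h=0$**.

**Lemma 9.** The map $g$ is an admissible target.

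#### 3.4.5. Counting pieces of loops

From now on $f$ and $\mathcal K$ satisfy (1), $\varepsilon_0$ is sufficiently small, and $\Delta_n=\Delta_n(f,\mathcal K)$. The choice of $\varepsilon_0$, and all constants in $O(\varepsilon_0)$, depend only on the construction above. To *apply $f$ in a mode with parameter $h$* means to use the input $(v,\arcsin h)$, where $v$ is a fixed point of the shell of that mode.

**Definition 10 (loops and markings).** A *loop* is a continuous map $\gamma:\mathbb R/\mathbb Z\to\mathcal K$. For $k=1,2$, it is a *$k$-loop* if it lies in $\mathcal T_k$ and its $\zeta$-coordinate has winding number $1$.

An *$n$-marking* of $\gamma$ is a nonempty finite subset of $\mathbb R/\mathbb Z$ such that $\gamma$ maps each closed arc between consecutive marks into some $f_w(\mathcal K)$ with $|w|=n$. The word may depend on the arc. Let $N_n(\gamma)$ be the least size of an $n$-marking, or $\infty$ if there is none.

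We use the following rule repeatedly. Take arcs of $n$-marked loops, apply a map $f(\cdot,u)$ to each arc, and suppose that the images join into a loop. Then the junctions, together with the old marks interior to the arcs, form an $(n+1)$-marking of the new loop.

**Lemma 11 (cutting and reconnecting).** For every $n\ge0$ and every $2$-loop $\gamma$, there is a $1$-loop $\gamma'$ with $N_{n+2}(\gamma')\le N_n(\gamma)+4$.

#### 3.4.6. Shortcuts for network maps

On the copy shell, $g$ does not depend on $v$. A shallow or analytic map cannot imitate this exactly while also approximating the probe, because of the following lemma.

**Lemma 12 (unique continuation).** Let $F:\mathbb R^{k+1}\to\mathbb R^k$ be real analytic, or of the form $F(v)=a_0+\sum_{i=1}^Na_i\sigma(c_i^\top v+d_i)$ with $\sigma$ locally Lipschitz. Let $\mathcal J$ be its Jacobian determinant with respect to the first $k$ variables. If $\mathcal J=0$ almost everywhere on $\{r_1<\|v\|<r_2\}$, where $0<r_1<r_2$, then $\mathcal J=0$ almost everywhere on $\{\|v\|<r_2\}$.

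**Lemma 13 (shortcut).** If $f$ is shallow or analytic, there is $r_0>0$ with the following property. For every $n$ with $\Delta_n>0$ and every $1$-loop $\gamma$, there is a $2$-loop $\gamma'$ with
$$N_{n+1}(\gamma')\le N_n(\gamma)+3-r_0/\Delta_n .$$

#### 3.4.7. Proof of Theorem 4

Fix a point of $\mathcal K$ and apply $f$ to it in the reset mode with $h=(\cos2\pi\tau,\sin2\pi\tau,0,\dots,0)$. As $\tau$ varies, this gives a $1$-loop $\gamma_0$ with $N_0(\gamma_0)=1$.

(i) On $\mathcal T_1$ the copy mode has the value $o_2+(2\zeta/|\zeta|,0)$. Applying $f$ in this mode therefore turns a $1$-loop $\gamma$ into a $2$-loop $\gamma'$ with $N_{n+1}(\gamma')\le N_n(\gamma)$. Alternating this step with Lemma 11 gives $1$-loops $\gamma_m$ with $N_{3m}(\gamma_m)\le1+4m$.

Every $1$-loop meets both $\mathcal P_+$ and $\mathcal P_-$, and these sets are at distance $1$. The triangle inequality gives
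$$(1+4m)\,\Delta_{3m}\ge1.\tag{3}$$
Hence $\Delta_n\ge\Delta_{3n}\ge1/(5n)$.

(ii) By (i), every $\Delta_n$ is positive. Alternating Lemmas 13 and 11 gives $1$-loops $\gamma_m$ with
$$N_{3m+3}(\gamma_{m+1})\le N_{3m}(\gamma_m)+7-r_0/\Delta_{3m}.$$
All these counts are finite. If $\Delta_n\to0$, they eventually decrease by at least $1$ in every round, which is impossible for positive integers. So $f$ does not have ESP on $\mathcal K$. ∎

**Remark 14.** Markings do not involve a metric. For any metric that induces the topology of $\mathcal K$, inequality (3) holds with diameters measured in that metric and with the right side replaced by the positive distance between $\mathcal P_+\cap\mathcal K$ and $\mathcal P_-\cap\mathcal K$. Thus no such metric makes the maps $f(\cdot,u)$ contractions with a common factor below $1$.

## 4. ESP-preserving approximation: Positive cases

### 4.1. Overview

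We show that the restrictions on dimension in Section 3 cannot simply be dropped. In this section the activation is ReLU or any fixed nonpolynomial $C^1$ function.

### 4.2. Result

**Theorem 15 (one state).** Let $D=1$ and let $E$ be arbitrary. Let $g:[-S,S]\times\bar{\mathcal B}_I\to[-P,P]$, with $P<S$, be continuous and have ESP. Then $g$ is a uniform limit of shallow maps with exponential ESP on $[-S,S]$, and their filters converge to $U_g$.

**Proposition 16 (one additional state).** The target of Theorem 4 admits ESP-preserving approximation with $D+1$ states by shallow maps, and their ESP can be taken to be exponential.

Together with Corollary 5, this shows that the least number of states for this target is exactly $D+1$.

### 4.3. Outline of proof

For Theorem 15, we find a coordinate in which $g$ is nonexpansive up to a bounded additive error, and we then remove the error. For Proposition 16, the additional state records which wall is in use, so the walls no longer intersect. Both arguments produce a smooth exponentially stable system, to which the following lemmas apply. The proofs are in Appendix B.

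**Lemma 17.** Let $F$ be a smooth state map and $\mathcal X$ a compact convex set with $F(\mathcal X\times\bar{\mathcal B}_I)\subset\operatorname{int}\mathcal X$. Suppose that, for some $n\ge1$, every $F_w$ with $|w|=n$ is $\frac12$-Lipschitz on $\mathcal X$. Then $F$ is a uniform limit on $\mathcal X\times\bar{\mathcal B}_I$ of shallow maps with exponential ESP on $\mathcal X$.

**Lemma 18.** Let a continuous $g$ have ESP on $\bar{\mathcal B}_S$. For every $\varepsilon>0$ there is $\delta>0$ such that every left-infinite sequence in $\bar{\mathcal B}_S$ with $\sup_t\|x(t)-g(x(t-1),u(t))\|\le\delta$ stays within $\varepsilon$ of $U_g(u)$.

## 5. Discussion

### 5.1. Consequences for internal approximation

For our target, the likelihood asked about by Yasumoto and Tanaka (2024) is one. However the weights are sampled or trained, a shallow or analytic approximant with error at most $\varepsilon_0$ lacks ESP.

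Their parallel concatenation also cannot be repaired by selecting better $D$-state components. If the concatenation has ESP, so does each component. A readout that selects one component then has error bounded away from zero by Corollary 5. Some enlargement of the components, such as their cascade, is necessary.

The failure concerns uniqueness of the response and does not make the output error large. By Lemma 18, all responses in $\bar{\mathcal B}_S$ of an accurate approximant are close to $U_g$. Theorem 4 says that accuracy and uniqueness cannot hold together with $D$ states.

### 5.2. Comparison with existing work

The universality theorem of Gonon and Ortega (2021) provides ESP but does not restrict the state dimension. The denseness result of Yasumoto and Tanaka (2024) finds some map without ESP near each target. Theorem 4(ii) shows that all network maps near one target lack it.

Standard sufficient conditions for ESP give exponential stability. Examples are the singular value condition (Jaeger, 2001), diagonal Schur stability (Yildiz et al., 2012), and the certificates of recurrent equilibrium networks (Revay et al., 2024). By Theorem 4(i), no family certified in such a way is dense among systems with ESP of the same state dimension, for any activation or depth.

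For finitely many inputs, ESP corresponds to topological contractivity of an iterated function system. Such a system strictly decreases distances in a suitable metric (Banakh et al., 2015), but a metric with a contraction factor below $1$ need not exist (Kameyama, 2000). These results concern a fixed system. In Remark 14 the obstruction persists under every small uniform perturbation.

Several ingredients are classical. Reconnecting curves at crossings is a standard device in the study of closed geodesics (Freedman et al., 1982). Annihilating ridge functions by directional derivatives is also standard (Buhmann and Pinkus, 1999), and Lemma 12 applies it to a Jacobian determinant. That lemma is related to the impossibility of localized approximation with one hidden layer (Chui et al., 1994). The proof of Theorem 15 uses the formula of McShane (1934), and it measures sets through all their forward images, as in Banakh et al. (2015). Lemmas 17 and 18 are routine, and we claim no novelty for them.

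## 6. Conclusion

We have shown that, in every dimension $D\ge3$, ESP of a target can be incompatible with ESP of its network approximants. We have also shown that systems with ESP need not be limits of exponentially stable systems. Neither phenomenon occurs for $D=1$.

The results have limitations. Firstly, the case $D=2$ remains open, and our example uses $5D-5$ input channels. Secondly, for deep ReLU networks we exclude exponential ESP but not ESP itself, and Corollary 5 concerns linear readouts. Thirdly, we do not know whether a bounded number of additional states suffices for every target.

## Appendix A. Proofs for Section 3

We use the Poincaré–Miranda theorem (Kulpa, 1997). It states that a continuous map from a box in $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces where the $i$th variable is extreme.

### A.1. Proof of Lemma 6

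The maps in $\mathcal R$ are $1$-Lipschitz, and $\delta_n$ decreases to a limit $\delta$. Suppose $\delta>0$. Take two trajectories of length $2n$, driven by the same maps, whose final distance is at least $\delta$. From time $n$ onward their distance lies in $[\delta,\delta_n]$. Shift time by $n$ and pass to a diagonal subsequence. This gives two infinite forward trajectories, driven by the same maps, at constant distance $\delta$.

Suppose $s\mapsto\alpha+k+\lambda\psi(s-l)$ preserves the distance between two distinct points. Then $\lambda=1$, and $|\psi'(s-l)|=1$ on a shortest arc between them. This arc therefore lies in $[l,l+1]$, where the map is a translation by $\alpha$ plus an integer. In particular $\delta\le1$, so the shortest arc is unique and is mapped onto the next shortest arc.

The midpoints of these arcs thus advance by $\alpha$ modulo $1$, and they stay at distance at least $\delta/2$ from the integers. This contradicts the density of the orbits of an irrational rotation. ∎

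### A.2. Proof of Lemma 7

The function $\mu(|\zeta|)\zeta/|\zeta|$ is smooth, because $\mu$ vanishes near $0$. Multiplying its translates by cutoffs gives $Z_1$ and $Z_2$.

For the same reason, (2) is smooth on each wall. On $\mathcal H_a\cap\mathcal V_b$ both factors $\mu$ equal $1$. With $d=b-a-j$, the first expression in (2) minus the second is
$$\psi(d)-\psi(1-d)-2d+1.$$
For $d=0,1,2$ this equals $0,0,-3$, where the last case uses $\psi(2)=\psi(-1)$. By periodicity it is a multiple of $3$ for every integer $d$. Hence $\omega(\phi_j)$ is well defined on $\mathcal Y_3$.

Near a point that lies on only one wall, $\omega(\phi_j)$ extends smoothly to $\mathbb R^D$. Near $\mathcal H_a\cap\mathcal V_b$, the two expressions in (2) are functions $\phi^H(s_1)$ and $\phi^V(s_2)$ of one torus coordinate each. There $\omega\bigl(\phi^H(s_1)+\phi^V(s_2)-\phi^V(a)\bigr)$ is a smooth extension.

Glue these extensions with a partition of unity supported in a small neighborhood of $\mathcal Y_3$. Then compose with $\zeta\mapsto2\zeta/(1+|\zeta|^2)$, which maps $\mathbb C$ into the closed unit disc and fixes $0$ and the unit circle. ∎

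### A.3. Proof of Lemma 9

Only ESP remains to be shown. If $g_w$ is nonconstant, then all its factors are nonconstant, and the source of each factor is the destination of the preceding one. The factors therefore follow the cyclic order split, copy, weave, except that the last factor may be a probe. A weave occurs among the first three factors of a long such word, and after it all states lie in $\mathcal Y_3$.

Consider a *round* consisting of split $j$, a copy and a weave, applied to $x\in\mathcal Y_3$. Put $s=\phi_j(x)\in\mathbb T$.

1. After the split, the value of $Z_1$ is $\mu\bigl(\lambda(2+\chi_j(x)h_1)\bigr)\omega(s)$. This equals $\mu(2\lambda)\omega(s)$, because $h=0$ or $\lambda=1$.
2. After the copy, the quantity $\lambda Z_2$ used by the weave is therefore $c\,\omega(s)$, with $c\in[0,1]$ independent of $x$.
3. In a weave $H_a$, the inequality $\eta_1\ne0$ forces $c\ge3/4$, so $\mu((2+\eta_1)c)=\mu(2c)$ in all cases. In a weave $V_b$ the factor is also $\mu(2c)$.

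By (2), each phase $\phi_{j'}$ of the resulting state equals $R(s)$, where $R\in\mathcal R$ depends only on $j'$ and the inputs. The resulting state is itself a Lipschitz function of $s$, with a constant independent of the inputs.

At most three factors follow the last complete round, and they are uniformly Lipschitz. Hence
$$\Delta_n(g,\bar{\mathcal B}_S)=O(\delta_{\lfloor n/3\rfloor-3}),$$
which tends to $0$ by Lemma 6. ∎

### A.4. Proof of Lemma 11

Regard $\gamma$ as a $1$-periodic map on $\mathbb R$. Write $Z_2(\gamma(\tau))=\omega(\theta(\tau))$, with $\theta$ continuous and $\theta(\tau+1)=\theta(\tau)+3$. The function $\theta$ need not be monotone.

Put $\kappa=1/20$. For $k\in\mathbb Z$, let the interval $J_k$ end at the first time at which $\theta=k+\kappa$, and let it begin at the last earlier time at which $\theta=k-\kappa$. Then $|\theta-k|\le\kappa$ on $J_k$, the interval $J_k$ lies before $J_{k+1}$, and $J_{k+3}=J_k+1$. Since $2\pi\kappa/3<1/8$, we have $(\eta_1,\eta')(\omega(\theta(\tau)),h)=h^{(b)}$ for $\tau\in J_b$.

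**Step 1: restoring the nine crossings.** Let $\gamma_a^h$ be the image of $\gamma$ under $f$ in the weave $H_a$ with parameter $h$. Let $\tilde\gamma_b$ be its image in the weave $V_b$ with parameter $0$.

Near the vertex $(b,a)$, use the coordinates $(s_1,s_2,y)$ with $y=(\rho-2,z)\in\mathbb R^{D-2}$, taking real representatives $s_1$ near $b$ and $s_2$ near $a$. By (1), for $\tau\in J_b$ and $\tau'\in J_a$,
$$\gamma_a^h(\tau)=(\theta(\tau),a,h^{(b)})+O(\varepsilon_0),\qquad\tilde\gamma_b(\tau')=(b,\theta(\tau'),0)+O(\varepsilon_0).$$
Their difference is
$$\bigl(\theta(\tau)-b,\ a-\theta(\tau'),\ h^{(b)}\bigr)+O(\varepsilon_0).\tag{4}$$

Fix $a$ and consider (4) for $b=0,1,2$ together. These are $3D$ continuous functions of the $3D$ variables $\tau_{ab}\in J_b$, $\tau'_{ab}\in J_a$ and $h$. On the corresponding opposite faces, their leading terms equal $\pm\kappa$ or $\pm1$ with opposite signs. The Poincaré–Miranda theorem gives a common zero.

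Do this for each $a$, and write $\gamma_a$ for the resulting loop $\gamma_a^h$. Then
$$\gamma_a(\tau_{ab})=\tilde\gamma_b(\tau'_{ab})\qquad\text{for all }a,b.$$
By (4), this point is within $O(\varepsilon_0)$ of the vertex $(b,a)$. Also $\theta(\tau_{ab})=b+O(\varepsilon_0)$ and $\theta(\tau'_{ab})=a+O(\varepsilon_0)$.

**Step 2: forming the staircases.** Cut each of the six loops at its three selected times, which are in cyclic order. The 18 resulting arcs correspond to the edges of the grid. The six arcs corresponding to staircase $j$ join into a loop $\Gamma_j$. Every arc is used once, so
$$\sum_jN_{n+1}(\Gamma_j)\le6N_n(\gamma)+18 .$$
Choose $j$ with $N_{n+1}(\Gamma_j)\le2N_n(\gamma)+6$, and put $\Gamma=\Gamma_j$.

By (1) and (2),
$$Z_{3,j}(\gamma_a(\tau))=\omega\bigl(\alpha+2a+\psi(\theta(\tau)-a-j)\bigr)+O(\varepsilon_0)$$
uniformly in $\tau$, and the analogous formula holds for $\tilde\gamma_b$. Uniformly close functions near the unit circle have uniformly close continuous angles. Hence the angle of $Z_{3,j}\circ\Gamma$ increases by $\psi(1)-\psi(0)+O(\varepsilon_0)=1+O(\varepsilon_0)$ along each of the six arcs of $\Gamma$.

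**Step 3: splitting a staircase.** Parametrize $\Gamma$ by $[0,1]$, starting at the junction near $(j,0)$. Let $J\subset(0,1)$ be the parameter interval of its third and fourth arcs. These arcs lie within $\varepsilon_0$ of $\mathcal H_1\cup\mathcal V_{j+2}$. Thus $\chi_j\circ\Gamma=0$ on $J$, while $\chi_j(\Gamma(0))=1$.

For $p\in[-1,1]^{D-1}$, let $\Gamma^p$ be the image of $\Gamma$ under $f$ in split $j$ with $h=(p,0)$. This loop lies in $\mathcal T_1$. Let $\theta^p(\tau)$ be the real-valued angle of its $\zeta$-coordinate, chosen continuously in $(\tau,p)$. It can be taken within $O(\varepsilon_0)$ of a continuous angle of $Z_{3,j}\circ\Gamma$. The remaining coordinates $y^p=(|\zeta|-2,z)$ satisfy
$$y^p(\tau)=\chi_j(\Gamma(\tau))\,p+O(\varepsilon_0).$$

On $J\times[-1,1]^{D-1}$, consider the map
$$(\tau,p)\mapsto\bigl(\theta^p(\tau)-\theta^p(0)-3,\ \ y^p(0)-y^p(\tau)\bigr).$$
By Step 2, its first component is $-1+O(\varepsilon_0)$ and $1+O(\varepsilon_0)$ at the two ends of $J$. Its other components are $p+O(\varepsilon_0)$. The Poincaré–Miranda theorem gives a zero $(\tau,p)$, and there $\Gamma^p(\tau)=\Gamma^p(0)$.

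The total increase of $\theta^p$ is a multiple of $3$ and equals $6+O(\varepsilon_0)$, so it is $6$. Hence the restrictions of $\Gamma^p$ to $[0,\tau]$ and to $[\tau,1]$ are both $1$-loops. They have $(n+2)$-markings of total size at most $N_{n+1}(\Gamma)+2\le2N_n(\gamma)+8$. One of them is the required $\gamma'$. ∎

### A.5. Proof of Lemma 12

In the analytic case $\mathcal J$ is analytic, and the identity theorem applies.

In the other case, absorb the terms with $c_i=0$ into $a_0$. Almost everywhere, the derivative of $F$ is $\sum_ia_ic_i^\top\sigma'(c_i^\top v+d_i)$. Expanding the determinant writes $\mathcal J$ as a finite linear combination of locally bounded products
$$\prod_{l=1}^k\sigma'(c_{i_l}^\top v+d_{i_l}).$$
Each product is invariant under translation along a nonzero vector $\xi\in\mathbb R^{k+1}$ orthogonal to its $k$ vectors $c_{i_l}$. Let $Q(\partial)$ be the product of the directional derivatives $\partial_\xi$ over all terms. Then $Q$ is a nonzero polynomial, and $Q(\partial)\mathcal J=0$ in the sense of distributions.

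Let $\mathcal J_0$ equal $\mathcal J$ on $\{\|v\|\le r_1\}$ and $0$ elsewhere. It agrees almost everywhere with $\mathcal J$ on $\{\|v\|<r_2\}$ and with $0$ on $\{\|v\|>r_1\}$. These two open sets cover $\mathbb R^{k+1}$, so $Q(\partial)\mathcal J_0=0$ everywhere.

The Fourier transform of the integrable function $\mathcal J_0$ is continuous, and its product with a nonzero polynomial vanishes. Hence $\mathcal J_0=0$ almost everywhere. ∎

### A.6. Proof of Lemma 13

Let $\Sigma$ be the copy shell, and let $\mathcal C=(\mathcal P_+\cap\mathcal K)\times(\mathcal P_-\cap\mathcal K)$. For $x,y\in\mathbb R^D$, define
$$F_{x,y}:\mathbb R^{2D+1}\to\mathbb R^{2D},\qquad F_{x,y}(v)=\bigl(f(x,(v,0)),\ f(y,(v,0))\bigr).$$
This map has one of the forms in Lemma 12, with $k=2D$.

**Step 1: full rank on the copy shell.** Let $(x,y)\in\mathcal C$. By (1) and the definition of the probe,
$$F_{x,y}(v)=(o_0+v^+,\ o_0+v^-)+O(\varepsilon_0)\qquad(\|v\|\le1/2).$$
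Fix $|v^0|\le1/4$. By Brouwer's fixed-point theorem, the image of the ball $\|(v^+,v^-)\|\le1/4$ contains a ball.

By the area formula, a Lipschitz map between spaces of equal dimension whose Jacobian vanishes almost everywhere has an image of measure zero (Evans and Gariepy, 1992). So the Jacobian is nonzero on a set of positive measure in each of these slices. By Fubini's theorem, $\mathcal J$ does not vanish almost everywhere on $\{\|v\|\le1/2\}$.

Lemma 12 now gives an interior point $v_*$ of $\Sigma$ at which $F_{x,y}$ is differentiable and its derivative $G$ with respect to $(v^+,v^-)$ is invertible.

**Step 2: merging nearby pairs.** Choose $\varrho>0$ so small that, for all $\xi\in\mathbb R^{2D}$ with $\|\xi\|\le\varrho$, we have $v_*+(\xi,0)\in\Sigma$ and
$$\bigl\|\xi-G^{-1}\bigl(F_{x,y}(v_*+(\xi,0))-F_{x,y}(v_*)\bigr)\bigr\|\le\varrho/2 .$$
For all $(x',y')$ in a neighborhood of $(x,y)$, the continuous map
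$$\xi\mapsto\xi-G^{-1}\bigl(F_{x',y'}(v_*+(\xi,0))-F_{x,y}(v_*)\bigr)$$
sends this ball into itself and so has a fixed point. Thus all these maps $F_{x',y'}$ attain the common value $F_{x,y}(v_*)$ on $\Sigma$.

By compactness, there is $r_0\in(0,1/4]$ such that the closed $r_0$-ball about each point of $\mathcal C$ lies in one such neighborhood. Consequently, if $(x,y)\in\mathcal C$ and $\|x'-x\|\le r_0$, there are $v,v'\in\Sigma$ with
$$f(x,(v,0))=f(x',(v',0)),\qquad f(y,(v,0))=f(y,(v',0)).\tag{5}$$

**Step 3: removing an arc.** Choose $\tau_0<\tau_2<\tau_0+1$ with $x=\gamma(\tau_0)\in\mathcal P_+$ and $y=\gamma(\tau_2)\in\mathcal P_-$. Let $\tau_1\in(\tau_0,\tau_2)$ be the first time at which $\gamma$ is at distance $r_0$ from $x$, and put $x'=\gamma(\tau_1)$. Take $v,v'$ from (5).

Let $\gamma'$ follow $f(\gamma(\cdot),(v',0))$ on $[\tau_1,\tau_2]$ and then $f(\gamma(\cdot),(v,0))$ on $[\tau_2,\tau_0+1]$. By (5), this is a loop, and by (1) it lies in $\mathcal T_2$.

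The omitted arc stays within $1/4$ of $x$, whose $\zeta$-coordinate has modulus at least $1/2$. Its angle therefore changes by at most $1/12$ of a turn. The copy mode preserves angles, so the winding number of $\gamma'$ differs from $1$ by at most $1/12+O(\varepsilon_0)$. It is thus $1$.

We may assume $N_n(\gamma)<\infty$. If $k$ marks of a smallest $n$-marking lie in $(\tau_0,\tau_1)$, then $r_0\le(k+1)\Delta_n$. These marks are discarded, and two junctions are added. Therefore
$$N_{n+1}(\gamma')\le N_n(\gamma)-k+2\le N_n(\gamma)+3-r_0/\Delta_n.\qquad∎$$

### A.7. Proof of Corollary 5

Let $L$ be a Lipschitz constant of $g$ in $x$, and put $\varepsilon_1=\min\{1/4,\varepsilon_0/(1+L)\}$. Suppose that $r$ has state dimension $m\le D$, has ESP on a closed invariant set $\mathcal X$, and satisfies $\|U_g-U_r^W\|\le\varepsilon_1$.

A reset to $o_1+(2,0)$ followed by a probe shows that the outputs of $g$ include the ball of radius $1/2$ about $o_0$. This ball is not within distance $1/4$ of a proper linear subspace. Hence $m=D$ and $W$ is invertible.

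Put $f(x,u)=Wr(W^{-1}x,u)$. This map is shallow or analytic whenever $r$ is. Let $\mathcal K\subset W\mathcal X$ be the closure of the set of outputs of $U_r^W$ at time $0$. It is compact and invariant. The map $f$ has ESP on $\mathcal K$, and this ESP is exponential if that of $r$ is.

Let $x$ and $x'$ be the outputs at time $0$ of $U_r^W$ and $U_g$ for the same input sequence. After an input $u$ is appended, the outputs are $f(x,u)$ and $g(x',u)$. Thus
$$\|f(x,u)-g(x,u)\|\le\varepsilon_1+L\|x-x'\|\le\varepsilon_0 .$$
By continuity, (1) holds on $\mathcal K$. This contradicts Theorem 4. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 17

For a nonpolynomial $C^1$ activation, networks with one hidden layer approximate every $C^1$ function, together with its first derivatives, uniformly on compact sets (Pinkus, 1999, Theorem 4.1). So for each $\delta>0$ there is a shallow $f$ such that $f-F$ is bounded by $\delta$ and is $\delta$-Lipschitz on $\mathcal X\times\bar{\mathcal B}_I$. The same holds for ReLU: use tanh first, and then replace tanh by a fine piecewise linear interpolant on a large interval.

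For small $\delta$, the set $\mathcal X$ is invariant for $f$. Over $n$ steps, trajectories of $f$ stay within $O(\delta)$ of those of $F$. For sufficiently close $x,x'\in\mathcal X$,
$$\|f(x',u)-f(x,u)-\partial_xF(x,u)(x'-x)\|\le2\delta\|x'-x\|.$$
Applying this estimate $n$ times shows that $f_w$ has local Lipschitz constant at most $1/2+O(\delta)$ for $|w|=n$. By convexity the bound is global, and for small $\delta$ it is below $1$. ∎

### B.2. Proof of Lemma 18

Choose $n$ with $\Delta_n(g,\bar{\mathcal B}_S)\le\varepsilon/2$, and let $w=(u(t-n+1),\dots,u(t))$. By uniform continuity, a sufficiently small $\delta$ ensures $\|x(t)-g_w(x(t-n))\|\le\varepsilon/2$. Both $g_w(x(t-n))$ and $U_g(u)_t$ lie in $g_w(\bar{\mathcal B}_S)$, whose diameter is at most $\varepsilon/2$. ∎

### B.3. Proof of Theorem 15

Fix $0<\delta\le(S-P)/5$. Call a closed interval $J\subset[-S,S]$ *small* if $\operatorname{diam}g_w(J)\le\delta$ for every word $w$, including the empty word. Subintervals and limits of small intervals are small, and so are their images under $g(\cdot,u)$. All sufficiently short intervals are small: ESP handles long words, and uniform continuity handles words of bounded length.

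Put $x_0=-S$, and let $x_{i+1}$ be the largest $x\le S$ for which $[x_i,x]$ is small. The sequence reaches $S$ at a first index $m$, and it is constant afterwards.

By maximality, a small interval that begins at or before $x_i$ ends at or before $x_{i+1}$. By induction, an interval that is a union of $k$ small intervals and begins at or before $x_i$ ends at or before $x_{i+k}$.

Choose an increasing smooth diffeomorphism $\Phi$ of $\mathbb R$ with $\Phi(x_i)=i$ for $0\le i\le m$. For $\xi\in[0,m]$, put $G(\xi,u)=\Phi(g(\Phi^{-1}(\xi),u))$. The interval between $\Phi^{-1}(\xi)$ and $\Phi^{-1}(\xi')$ is a union of at most $|\xi-\xi'|+2$ small intervals, and so is its image under $g(\cdot,u)$. Hence
$$|G(\xi,u)-G(\xi',u)|\le|\xi-\xi'|+3 .$$

Define, for all real $\xi$,
$$\hat G(\xi,u)=\min_{\xi'\in[0,m]}\bigl(G(\xi',u)+|\xi-\xi'|\bigr).$$
This function is continuous and $1$-Lipschitz in $\xi$, and $G-3\le\hat G\le G$ on $[0,m]\times\bar{\mathcal B}_I$. Extend it in $u$ by projection onto $\bar{\mathcal B}_I$, multiply it by a number $q<1$ close to $1$, and mollify. The result is a smooth $G^*$ that is $q$-Lipschitz in $\xi$ and satisfies $|G^*-G|\le4$ on $[0,m]\times\bar{\mathcal B}_I$.

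Since $x_{i+1}-x_i\le\delta$ and $5\delta\le S-P$, the values of $G$ lie in $[5,m-5]$. On the same domain, those of $G^*$ lie in $[1,m-1]$. Thus
$$F(x,u)=\Phi^{-1}\bigl(G^*(\Phi(x),u)\bigr)$$
maps $[-S,S]\times\bar{\mathcal B}_I$ into $(-S,S)$ and is within $5\delta$ of $g$ there. The Lipschitz constant of $F_w$ on $[-S,S]$ is $O(q^{|w|})$. Since $\delta$ is arbitrary, Lemmas 17 and 18 complete the proof. ∎

### B.4. Proof of Proposition 16

For each of the six walls $\mathcal W$, extend the real-valued function (2) from $\mathcal W$ to a smooth compactly supported function $\phi_{j,\mathcal W}$ on $\mathbb R^D$.

The closed ranges of $\|v\|^2$ on which the six weaves are used, including the changes of $h$ and $\lambda$, are disjoint. Choose smooth functions $\beta_{\mathcal W}:\mathbb R\to[0,1]$ with disjoint compact supports, each equal to $1$ on the range of the weave onto $\mathcal W$.

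Let $0<\nu<1$. Define $\tilde g(x,y,u)$ as in Definition 8, but with $Z_{3,j}(x)$ replaced by
$$Z_{3,j}(x)\;\omega\Bigl(-\nu\sum_{\mathcal W}\beta_{\mathcal W}(y)\,\phi_{j,\mathcal W}(x)\Bigr).$$
Then $\tilde g-g=O(\nu)$ uniformly. Put
$$F((x,y),u)=\bigl(\tilde g(x,y,u),\ \|v\|^2\bigr).$$
For small $\nu$, this smooth map sends $\mathcal X=\bar{\mathcal B}_S\times[-1,I^2+1]$ into its interior for every input in $\bar{\mathcal B}_I$.

After one step, $y$ is the same for all trajectories driven by the same inputs. The argument of Appendix A.3 then applies with one change: a split that follows a weave onto $\mathcal W$ reads the angle $(1-\nu)\phi_{j,\mathcal W}$. The circle maps become
$$s\mapsto(1-\nu)\bigl(\alpha+k+\lambda\psi(s-l)\bigr).$$
They are well defined on $\mathbb T$ because $\psi$ is periodic, and they are $(1-\nu)$-Lipschitz. Hence the Lipschitz constant of $F_w$ is $O((1-\nu)^{|w|/3})$.

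Apply Lemma 17 to $F$, and use the projection onto $x$ as the readout. Lemma 18 shows that the filter error tends to $0$ as $\nu$ and the network approximation error tend to $0$. ∎

## Appendix C. Glossary of mathematical symbols

| Symbol | Meaning |
|---|---|
| $f_w$, $\Delta_n$ | composition along a word, and largest image diameter (Section 2) |
| $\alpha,\psi,\omega,\mathcal R$ | rotation, profile, circle parametrization and circle maps (Section 3.4.2) |
| $\mathcal H_a,\mathcal V_b,\phi_j$ | walls and phases (Section 3.4.3) |
| $\mathcal Y_k,\mathcal T_k,\mathcal P_\pm$ | regions of the state space (Section 3.4.3) |
| $v,h,\lambda$ | mode-selecting input, crossing parameter and amplitude (Section 3.4.4) |
| $N_n(\gamma)$ | least size of an $n$-marking (Definition 10) |
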